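# The Minimax Error of Differentially Private Distributed Nonconvex Optimization over Directed Graphs with Gradients Hölder in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents holds its own loss and $D$ records from $[0,1]^r$, and the gradient of each loss is $\tau$-Hölder in the record. The agents seek a stationary point of the empirical risk while all their messages together satisfy pure $\varepsilon$-local differential privacy. We determine the smallest attainable gradient norm for high-dimensional models, up to logarithmic factors, on every directed graph. On a strongly connected graph it is $(\sqrt n D\varepsilon)^{-\min\{1,\,1/2+\tau/r\}}$. If $n_0$ agents cannot be reached from the agent that produces the output, the term $\frac{n_0}{n}(\sqrt{n_0}D\varepsilon)^{-\min\{1,\,2\tau/r\}}$ must be added. The upper bound holds for nonconvex losses and does not grow with the model dimension, the smoothness constant or the number of iterations. The lower bound holds for strongly convex objectives and arbitrary interactive protocols. Thus, nonconvexity costs at most logarithmic factors, and feedback to the agents improves the exponent exactly when $r>2\tau$. Both bounds are proved for every compact metric data domain.

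## I. Introduction

Gradient tracking lets agents minimize a sum of local objectives over a directed network [2]. The exchanged gradients reveal the agents' data, so they are often perturbed to obtain differential privacy [3]. A recurring aim is to keep the cumulative privacy budget finite however long the algorithm runs [4]–[7].

Chen, Wang and Zhang [1] pursue this aim for nonconvex empirical risk minimization with fixed local datasets. In their model, every agent has its own loss and gradients may be unbounded. The gradient is instead assumed to be Hölder continuous in the data record. They state convergence with a finite budget as the number of distinct records sampled per iteration tends to infinity. Since that number cannot exceed the dataset size $D$, three questions remain. What accuracy does a finite budget allow on a given dataset? How much is lost without convexity or the Polyak-Łojasiewicz condition? How does the answer depend on the directed graph?

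Existing rates do not answer these questions. Put $N=\sqrt nD\varepsilon$. For general smooth Lipschitz losses on $\mathbb R^d$, variance reduction gives a gradient norm of order $(\sqrt d/N)^{2/3}$ under $(\varepsilon,\delta)$-local privacy [8]; see [9] for a trusted curator. This bound is vacuous when $d\ge N^2$. Dimension-free or nearly dimension-free bounds are known for generalized linear losses [9] and sparse gradients [10]. Smoothness in the data has been used to save computation without privacy [11]. With privacy, it allows each agent to publish synthetic data that are accurate in Wasserstein distance [12], [13]. This gives the error $(D\varepsilon)^{-\tau/r}$, whose exponent vanishes as $r$ grows.

**Table I. Bounds on the gradient norm, up to logarithmic factors and problem constants**

| | Privacy | Graph | Error | Matching lower bound |
|---|---|---|---|---|
| [1] | $\varepsilon$ | Two spanning trees, common root | $\to0$ as the sampling number $\to\infty$ | No |
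| [8] | $(\varepsilon,\delta)$ | Star with feedback | $(\sqrt d/N)^{2/3}$ | No |
| From [12], [13] | $\varepsilon$ | No feedback | $(D\varepsilon)^{-\tau/r}$ | No |
| **This work** | $\varepsilon$ | No feedback | $N^{-\min\{1,\,2\tau/r\}}$ | Yes |
| **This work** | $\varepsilon$ | Strongly connected | $N^{-\min\{1,\,1/2+\tau/r\}}$ | Yes |

Our contributions are as follows.

- We characterize the minimax error in high dimension for every directed graph and every compact metric data domain. The graph enters only through the number of agents that receive no feedback. The domain enters only through its packing numbers.
- We give an algorithm that tracks the global gradient along an adaptive trajectory of any length, with error and privacy budget independent of that length. It keeps the $\sqrt n$ gain from averaging although the losses differ between agents. Under the Polyak-Łojasiewicz condition, it converges exponentially to a nearly optimal error level.
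- We prove matching lower bounds for all protocols, with no limit on the number of rounds, the message size or the computation.

Several tools come from earlier work. For a fixed family of linear queries, the split into a low-dimensional part and a small remainder is due to [14], and private chaining is used in [12], [13], [15]. Multiplicative weights on the data domain go back to [16]. Splitting a Gaussian observation into independent parts is known as data fission [17]. Online factorization [18], [19] answers sequentially arriving queries through continued access to a trusted curator; here some agents can never learn the queries. Pure privacy for query release is obtained by likelihood envelopes in [20] and by Laplace input smoothing in [21]. Our Lemma 3 is in the spirit of these two works, and we claim no priority for that idea. The lower bounds use Assouad's method and the product structure of locally private transcripts, as in [22], [23]. Apart from textbook inequalities, everything we use is proved below.

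Section II formulates the problem. Section III gives the algorithm and the theorems, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $\preceq$ the positive semidefinite order, and $\mathrm{KL}$ the relative entropy. $\mathrm{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

## II. Preliminaries and problem formulation

### A. Graph theory

The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, send messages along the edges of a known directed graph $\mathcal G$. Agent 1, called the *root*, produces the output.

**Assumption 1.** Every agent has a directed path to the root.

Let $\mathcal V_1$ consist of the root and all agents reachable from it. Put $\mathcal V_0=\mathcal V\setminus\mathcal V_1$, $n_1=|\mathcal V_1|$ and $n_0=|\mathcal V_0|$. No edge leads from $\mathcal V_1$ to $\mathcal V_0$.

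**Remark 1.** Without Assumption 1, some loss is unknown to the root and no error bound is possible. Assumption 1 of [1] asks for an outgoing and an incoming spanning tree with a common root. The union of the two graphs used there is then strongly connected, which is the case $n_0=0$.

### B. Problem formulation

Records lie in a known compact metric space $(\mathcal X,\rho)$ of diameter $G>0$. For $0<t\le G$, let $M(t)\ge2$ be the largest size of a set whose points are at mutual distance at least $t$.

Agent $i$ holds a dataset $\mathcal D_i=(\xi_{i,1},\dots,\xi_{i,D})$ and a loss $\ell_i$, both initially unknown to the other agents. The objective is

$$F(x)=\frac1{nD}\sum_{i=1}^n\sum_{l=1}^D\ell_i(x,\xi_{i,l}),\qquad x\in\mathbb R^d .$$

**Assumption 2.** Each $\ell_i(\cdot,\xi)$ is continuously differentiable and bounded below. Its gradient $g_i$ satisfies $\|g_i(x,\xi)-g_i(x,\xi')\|\le\rho(\xi,\xi')$ for all $x,\xi,\xi'$.

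**Remark 2.** For $\mathcal X=[0,1]^r$ and $\rho(\xi,\xi')=L_2\|\xi-\xi'\|^\tau$ with $0<\tau\le1$, this inequality is the Hölder condition of [1, Assumption 2(i)]. Neither the gradients nor the differences between agents need be bounded.

The next assumption is used only when the iterates are updated by gradient steps.

**Assumption 3.** (i) $\nabla F$ is $L$-Lipschitz. (ii) For some $0<\mu<L$, the Polyak-Łojasiewicz condition $2\mu(F(x)-F^*)\le\|\nabla F(x)\|^2$ holds for all $x$, where $F^*=\inf F$.

### C. Local differential privacy

A *protocol* runs for finitely or countably many steps. At each step, each agent draws its outgoing messages from a probability kernel that depends on its loss, its dataset, and the messages it has sent and received. Messages take values in standard Borel spaces. The *transcript* consists of all messages. At the end, the root draws an output $\hat x$ in the same way.

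**Definition 1.** A protocol is *$\varepsilon$-locally private* if, for all losses satisfying Assumption 2, replacing one record of any one agent changes the probability of every transcript event by a factor of at most $e^\varepsilon$.

As in [1], privacy protects the records. Information about a loss that does not depend on the records may be sent freely.

**Definition 2.** The *minimax error* is
$$\mathcal E_d=\inf\ \sup\ \big(\mathbb E\|\nabla F(\hat x)\|^2\big)^{1/2}.$$
The infimum is over $\varepsilon$-locally private protocols on $\mathcal G$. The supremum is over all datasets and all losses on $\mathbb R^d$ satisfying Assumption 2.

Throughout, $\varepsilon\le1\le D\varepsilon$. Define $N=\sqrt nD\varepsilon$, $N_0=\sqrt{n_0}D\varepsilon$ and

$$\psi(u)=\sup_{0<t\le G}t\sqrt{\min\{M(t),u\}},\qquad R=\frac{\psi(N)}{N}+\frac{n_0}{n}\,\frac{\psi(N_0^2)}{N_0}.\tag{1}$$

The second term is zero when $n_0=0$. Note that $R\ge G/N$. The logarithmic factor in our bounds is

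$$\Lambda=(1+\ln N)^5\,\ln\!\big(nN\,M(G/(4N))\big).$$

**Problem of interest:** Determine $\mathcal E_d$ for large $d$, and attain it with a privacy budget that does not depend on the number of iterations.

## III. Main results

### A. The proposed algorithm

We first split the gradient according to scale in the data domain. Let $J=\lceil\log_2(2N)\rceil$ and $t_j=2^{-j}G$. Let $\mathcal X_0=\{c_\circ\}$ be a single point. For $1\le j\le J$, let $\mathcal X_j$ be a $t_j$-separated set of size $M(t_j)$. Every point of $\mathcal X$ is within distance $t_j$ of $\mathcal X_j$. Put $m=|\mathcal X_J|$.

Give each point of $\mathcal X_j$ a nearest point of $\mathcal X_{j-1}$ as its *parent*. Write $[c]_j$ for the ancestor at level $j$ of $c\in\mathcal X_J$. Agent $i$ rounds its records to nearest points of $\mathcal X_J$ and obtains an empirical distribution $p_i\in\mathbb R^m$.

Put $u_i=N$ for $i\in\mathcal V_1$ and $u_i=N_0^2$ for $i\in\mathcal V_0$. Let $J_i$ be the largest $j\le J$ with $|\mathcal X_j|\le u_i$.

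- **Coarse part.** Let $T_ip_i$ list, for $1\le j\le J_i$ and $c\in\mathcal X_j$, the mass that $p_i$ gives to the descendants of $c$. Each column of the zero-one matrix $T_i$ has $J_i$ ones. Stack the vectors $T_ip_i$ into $\theta$. Column $(i,j,c)$ of the matrix $A(x)$ is $\frac1n\big(g_i(x,c)-g_i(x,\text{parent of }c)\big)$.
- **Fine part.** Column $c\in\mathcal X_J$ of $H_i(x)$ is $g_i(x,c)-g_i(x,[c]_{J_i})$. Let $H(x)$ consist of the blocks $\frac{n_1}{n}H_i(x)$, $i\in\mathcal V_1$, placed side by side. Stack the vectors $p_i/n_1$, $i\in\mathcal V_1$, into the probability vector $p^*$.

Finally, put $\bar g(x)=\frac1n\sum_ig_i(x,c_\circ)$, $S=2\sqrt J D\varepsilon R$ and $a=4\psi(N)/\sqrt N$.

**Lemma 1.** Under Assumption 2, for every $x$,
$$\|\nabla F(x)-\bar g(x)-A(x)\theta-H(x)p^*\|\le4R,\qquad \|A(x)\|_F\le S,\qquad\|\theta\|^2\le nJ .$$
The columns of $H(x)$, and those of $H_i(x)$ for $i\in\mathcal V_1$, have norm at most $a$.

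**Proof.** See Appendix B. ∎

The algorithm takes a horizon $K$ and weights $\pi_k>0$ with $\sum_{k=1}^K\pi_k\le1$. Its other parameters are

$$\beta=\frac1{nmN^2},\qquad \kappa=1+\sqrt{2\ln(4/\beta)},\qquad \sigma=\frac{2\kappa}{D\varepsilon},\qquad P=2J,$$
$$\sigma_0=2J\sigma,\qquad \sigma_1=\frac{\sqrt{2n_1}\,a\sigma}{n},\qquad \gamma=\frac{a\sigma_1}{\sqrt{2\ln(n_1m)}} .$$

All vectors $\zeta_{i,l}$, $\omega_{l,k}$ and $\eta_{i,k}$ below are independent and standard Gaussian.

---

**Algorithm 1. Private gradient tracking over a directed graph**

*Initialization.* Agent $i$ draws $v_i\in\mathbb R^m$ once and keeps it secret. Its coordinates are independent, equal to $0$ with probability $1-\beta$ and distributed as $\mathrm{Lap}(\sigma)$ otherwise. The agent sets $\tilde p_i=p_i+v_i$. It sends to the root the functions $g_i(\cdot,c)$ for all net points $c$, and the $P$ vectors
$$T_i\tilde p_i+\sigma_0\zeta_{i,l},\qquad l=0,\dots,P-1.\tag{2}$$
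The root stacks the $l$-th vectors of all agents into $Y_l$. It sets $Y_{l,0}=Y_l$, $Q_0=0$ and $U_{l,0}=I$, and takes $q_0$ uniform on $\mathcal V_1\times\mathcal X_J$.

*For $k=1,\dots,K$:*

1. The root sets $A_k=\sqrt{\pi_k}A(x_k)/S$, $Q_k=Q_{k-1}+A_k^\top A_k$, and $U_{l,k}=(I+2^lQ_k)^{-1}$ for $0\le l\le P$. For $l<P$, it computes
$$Y_{l,k}=U_{l,k}U_{l,k-1}^{-1}Y_{l,k-1}+\sigma_0\big(U_{l,k}-U_{l,k}U_{l,k-1}^{-1}U_{l,k}\big)^{1/2}\omega_{l,k}.\tag{3}$$
It then forms
$$\theta_k=(Y_0-Y_{0,k})+\sum_{l=1}^{P}U_{l,k}\,(Y_{l-1}-Y_{l-1,k}).\tag{4}$$
2. The root sends $x_k$ to $\mathcal V_1$. Each $i\in\mathcal V_1$ returns
$$z_{i,k}=\sqrt{\pi_k}H_i(x_k)\tilde p_i+\sqrt2\,a\sigma\,\eta_{i,k}.\tag{5}$$
3. With $z_k=\frac1n\sum_{i\in\mathcal V_1}z_{i,k}$ and $H_k=\sqrt{\pi_k}H(x_k)$, the root minimizes over probability vectors:
$$q_k=\arg\min_q\ \tfrac12\|H_kq-z_k\|^2+\gamma\,\mathrm{KL}(q\|q_{k-1}).\tag{6}$$
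4. With $\mathrm{Proj}$ the projection onto the centered ball of radius $G$, the tracking variable is
$$y_k=\bar g(x_k)+\mathrm{Proj}\big(A(x_k)\theta_k+H(x_k)q_k\big).$$
5. The root computes $x_{k+1}$ from $y_1,\dots,y_k$ by one of the schemes below.

---

Messages are relayed along spanning trees. The root's own records enter only through (2) and (5). The square root in (3) exists because $0\prec U_{l,k}\preceq U_{l,k-1}$.

**Remark 3.** At a fixed $x$, the estimate $A(x)Y_l$ has root mean square error at most $\sigma_0S$ when the $v_i$ vanish. This bound can fail once $x$ has been computed from $Y_l$. Step 1 therefore splits $Y_l$ into a reserve $Y_{l,k}$ and a used part $Y_l-Y_{l,k}$. Information leaves the reserve only in directions that the trajectory has asked about. The noise in the used part is then a martingale, although the agent sent a single message.

### B. Convergence analysis

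The following tracking bound is the key step.

**Lemma 2.** Let Assumptions 1 and 2 hold. Suppose that $x_1$ is deterministic and that each $x_{k+1}$ is a measurable function of $y_1,\dots,y_k$. Then, for every $d$ and $K$,
$$\mathbb E\sum_{k=1}^K\pi_k\|y_k-\nabla F(x_k)\|^2\le C\Lambda R^2 .$$

**Proof.** See Appendix C. ∎

The first two schemes take gradient steps $x_{k+1}=x_k-y_k/L$ from a fixed point $x_1$. Put $\Delta=F(x_1)-F^*$.

*Scheme (S1):* $\pi_k=1/K$, and $\hat x$ is drawn uniformly from $x_1,\dots,x_K$.

*Scheme (S2):* $\pi_k=\frac\mu L(1-\frac\mu L)^{K-k}$, and $\hat x=x_{K+1}$.

**Theorem 1.** Under Assumptions 1, 2 and 3(i), Scheme (S1) satisfies
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2L\Delta}{K}+C\Lambda R^2 .$$
If Assumption 3(ii) also holds, Scheme (S2) satisfies
$$\mathbb EF(\hat x)-F^*\le\Big(1-\frac\mu L\Big)^K\Delta+\frac{C\Lambda R^2}{\mu}.$$

**Proof.** See Appendix D. ∎

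**Remark 4.** In analyses based on composition, the privacy error grows with $K$ and must be balanced against the optimization error. Here it does not depend on $K$, and it contains no condition number.

The third scheme removes $L$ and $\Delta$ from the iteration count as well. For a tuple $w=(w_1,\dots,w_n)$ of distributions on $\mathcal X_J$, put
$$\Phi(x,w)=\frac1n\sum_i\sum_cw_i(c)\,g_i(x,c).$$

*Scheme (S3):* $\pi_k=1/K$, and $\hat x$ is drawn uniformly from $x_1,\dots,x_K$. The root starts from the tuple $w^1$ of uniform distributions. It chooses $x_k$ with $\|\Phi(x_k,w^k)\|<G/N$ and, after computing $y_k$, sets
$$w_i^{k+1}(c)\ \propto\ w_i^k(c)\exp\!\big(\langle y_k-\Phi(x_k,w^k),\,g_i(x_k,c)\rangle/G^2\big).$$

Such an $x_k$ exists: minimize the $w^k$-weighted loss plus $\frac GN\sqrt{1+\|x\|^2}$. For measurability, take the first admissible point of a fixed dense sequence. This computation uses no records.

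**Theorem 2.** Under Assumptions 1 and 2, Scheme (S3) with any $K\ge N^2$ satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le C\Lambda R^2$.

**Proof.** See Appendix D. ∎

**Remark 5.** Theorem 2 uses the gradient structure only to find $x_k$. It therefore also applies to continuous vector fields for which every $\Phi(\cdot,w)$ has a zero, such as the first-order conditions of many games and saddle-point problems.

### C. Privacy analysis

Gaussian noise alone does not give pure privacy. The vectors $v_i$ supply it, although all of them vanish with probability at least $1-N^{-2}$.

**Lemma 3.** Let $f(t)=\exp(b_0+b_1t-b_2t^2/2)$ be bounded, with $0\le b_2\le\sigma^{-2}$. Let $v$ be distributed as one coordinate of $v_i$. Then $t\mapsto\ln\mathbb Ef(t+v)$ is $(\kappa/\sigma)$-Lipschitz.

**Proof.** See Appendix E. ∎

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 is $\varepsilon$-locally private for every $K$ and each scheme. This remains true if $\hat x$ is published.

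**Proof.** Condition on the vectors $\omega_{l,k}$ and on the random output index, which are independent of the data. The transcript and $\hat x$ are then functions of the releases (2) and (5). Fix values of all these releases. This fixes every $x_k$, so their joint density is $\prod_i\mathbb Ef_i(p_i+v_i)$. Here $f_i(p)$ is the product of the Gaussian densities of Agent $i$'s releases when $\tilde p_i=p$.

The function $f_i$ is bounded and $\ln f_i$ is a concave quadratic. By Lemma 1, its second derivative in any one coordinate has magnitude at most
$$\frac{PJ}{\sigma_0^2}+\sum_k\frac{\pi_ka^2}{2a^2\sigma^2}\le\frac1{\sigma^2}.$$
Apply Lemma 3 to one coordinate with the other coordinates of $v_i$ fixed, and then integrate over them. Changing one coordinate of $p_i$ by $1/D$ thus changes $\mathbb Ef_i(p_i+v_i)$ by a factor of at most $e^{\kappa/(D\sigma)}=e^{\varepsilon/2}$. Replacing a record changes at most two coordinates. ∎

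### D. Trade-off between privacy and convergence

**Theorem 4.** Let $d\ge\max\{\lceil N\rceil,\lceil N_0^2\rceil+1\}$ and $\mu>0$. For every $\varepsilon$-locally private protocol on $\mathcal G$, there are datasets and losses satisfying Assumption 2 such that $F$ is $\mu$-strongly convex, $\nabla F$ is $3\mu$-Lipschitz, and
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{R^2}{C},\qquad \mathbb EF(\hat x)-F^*\ge\frac{R^2}{C\mu}.$$

**Proof.** See Appendix F. ∎

Theorems 2–4 give the main result.

**Corollary 1.** Under Assumption 1, $\mathcal E_d\le C\sqrt\Lambda\,R$ for every $d$, and $\mathcal E_d\ge R/C$ for $d$ as in Theorem 4.

**Corollary 2.** Let Assumption 1 hold, let $\mathcal X=[0,1]^r$, and let $\rho=L_2\|\cdot\|^\tau$ with $0<\tau\le1$. For $d$ as in Theorem 4, up to constants depending on $(r,\tau)$ and a factor $\ln^3(2N)$,
$$\mathcal E_d\ \asymp\ L_2\Big[(\sqrt nD\varepsilon)^{-\min\{1,\frac12+\frac\tau r\}}+\frac{n_0}{n}(\sqrt{n_0}D\varepsilon)^{-\min\{1,\frac{2\tau}r\}}\Big].$$

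**Proof.** Here $M(t)\asymp(L_2/t)^{r/\tau}$, so $\psi(u)\asymp L_2u^{\max\{0,\,1/2-\tau/r\}}$ for $u\ge1$. Since $n\le N^2$, we also have $\Lambda=O(\ln^6(2N))$. Apply (1) and Corollary 1. ∎

**Remark 6.** The upper bound allows nonconvex losses, while the lower bound uses condition number at most 3. In high dimension, convexity and the Polyak-Łojasiewicz condition therefore improve the minimax gradient norm by at most logarithmic factors. Theorem 4 also covers outputs that the root keeps to itself. For fixed $D$, no choice of step-sizes and sampling numbers can give exact convergence on all instances within the budget $\varepsilon$.

**Remark 7.** If $r\le2\tau$, the error is of order $L_2/N$ on every graph satisfying Assumption 1, so an incoming spanning tree suffices. If $r>2\tau$, even one agent without feedback lowers the exponent of $D$ from $\frac12+\frac\tau r$ to $\frac{2\tau}r$.

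**Remark 8.** The first term of $R$ is a lower bound even when all agents share one public loss. The second uses that losses are initially known only locally, as in [1]. The tracking steps manipulate matrices of size polynomial in $n$, $d$ and $m$, and $m$ grows exponentially with $r$. For large $r$, the results describe what is attainable and do not give a practical method.

## IV. Examples

The examples below evaluate the theorems in closed form.

### A. Effect of the graph

Take $\tau=1$ and a directed ring, for which $n_0=0$. Deleting the edge that leaves the root gives a directed path with $n_0=n-1$. Table II lists the exponent $e$ in the error $D^{-e}$, for fixed $n$ and $\varepsilon$.

**Table II. Exponents for gradients that are Lipschitz in the data**

| | $r=1$ | $r=2$ | $r=4$ | $r=10$ | $r\to\infty$ |
|---|---|---|---|---|---|
| Synthetic data [12], [13] | 1 | 1/2 | 1/4 | 1/10 | 0 |
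| Directed path (optimal) | 1 | 1 | 1/2 | 1/5 | 0 |
| Directed ring (optimal) | 1 | 1 | 3/4 | 3/5 | 1/2 |

### B. Records without continuity

Let records be strings of $b$ bits, and assume only that replacing a record changes the gradient by at most $G$. This is the case $\tau=0$ of [1] on a finite domain. The metric is discrete, so $\psi(u)=G\sqrt{\min\{2^b,u\}}$.

On a strongly connected graph, Theorem 2 gives the error $G\sqrt{b/N}$ up to powers of $\ln(2N)$, in any model dimension. On the directed path with $2^b\ge N_0^2$ and large $d$, Theorem 4 shows that the error is at least $G/C$.

## V. Conclusion

We have determined, up to logarithmic factors, the accuracy that a finite pure privacy budget allows in high-dimensional distributed nonconvex optimization with data-continuous gradients. It is governed by the packing numbers of the data domain and by the number of agents without feedback. The optimal logarithmic factors, the rate for small $d$, and the least number of feedback rounds remain open.

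## Appendix A. Useful lemmas

**Lemma A.1.** Let $(W_k)_{k=0}^K$ be a square-integrable vector martingale with $W_0=0$. Let $I\succeq\Theta_0\succeq\dots\succeq\Theta_K\succeq0$ be adapted. Then
$$\mathbb E\sum_{k=1}^KW_k^\top(\Theta_{k-1}-\Theta_k)W_k\le\mathbb E\|W_K\|^2 .$$

**Proof.** The martingale property gives
$$\mathbb EW_k^\top\Theta_{k-1}W_k\le\mathbb EW_{k-1}^\top\Theta_{k-1}W_{k-1}+\mathbb E\|W_k-W_{k-1}\|^2.$$
Subtract $\mathbb EW_k^\top\Theta_kW_k$ and sum over $k$. ∎

**Lemma A.2.** If $B\succ0$ and $E\succeq0$, then $B^{-1}-(B+E)^{-1}\succeq(B+E)^{-1}E(B+E)^{-1}$.

**Proof.** Multiplying the left side by $B+E$ on both sides gives $E+EB^{-1}E\succeq E$. ∎

## Appendix B. Proof of Lemma 1

A point of $\mathcal X_j$ is within distance $2t_j$ of its parent. For $1\le j\le J_i$, we have $M(t_j)\le u_i$, so $t_j^2|\mathcal X_j|\le\psi(u_i)^2$. Hence
$$\|A(x)\|_F^2\le\frac{4J}{n^2}\big(n\psi(N)^2+n_0\psi(N_0^2)^2\big)\le\frac{4JN^2R^2}{n}=S^2 .$$
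Each level of each agent contributes a probability vector to $\theta$, so $\|\theta\|^2\le nJ$.

If $J_i=J$, then $H_i=0$. Otherwise $M(t_{J_i+1})>u_i$, and for every $c\in\mathcal X_J$,
$$\rho(c,[c]_{J_i})\le\sum_{j>J_i}2t_j\le4t_{J_i+1}\le4\psi(u_i)/\sqrt{u_i}.$$
This bounds the columns of $H_i(x)$, and the bound equals $a$ for $i\in\mathcal V_1$.

Telescoping along ancestors shows that the gradient for the rounded records is
$$\bar g(x)+A(x)\theta+H(x)p^*+\frac1n\sum_{i\in\mathcal V_0}H_i(x)p_i .$$
The last term has norm at most $4\frac{n_0}n\psi(N_0^2)/N_0$. Rounding changes the gradient by at most $t_J\le\psi(N)/N$. These two errors sum to at most $4R$. ∎

## Appendix C. Proof of Lemma 2

In Steps 1–3, we condition on the event that all $v_i$ vanish. This event is independent of the Gaussian vectors. Put
$$V_{l,k}=Y_{l,k}-U_{l,k}\theta,\qquad W_{l,k}=V_{l,0}-V_{l,k},$$
so that
$$Y_l-Y_{l,k}=(I-U_{l,k})\theta+W_{l,k}.\tag{7}$$
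Let $\mathcal F_k$ be generated by all $W_{l,s}$ and $\eta_{i,s}$ with $s\le k$. The datasets are fixed. By (7) and induction, $y_k$ is $\mathcal F_k$-measurable. Hence $x_k$, $A_k$, $H_k$ and $U_{l,k}$ are $\mathcal F_{k-1}$-measurable.

**Step 1: the used noise is a martingale.** We claim that, given $\mathcal F_k$, the vectors $V_{l,k}$, $0\le l<P$, are independent with laws $\mathcal N(0,\sigma_0^2U_{l,k})$. This holds for $k=0$.

Assume the claim for $k-1$, and condition on $\mathcal F_{k-1}$. Subtracting $U_{l,k}\theta$ from (3) shows that $V_{l,k}$ obeys the same recursion as $Y_{l,k}$. Thus $(V_{l,k-1},V_{l,k})$ is centered Gaussian, with
$$\mathrm{Cov}(V_{l,k})=\mathrm{Cov}(V_{l,k},V_{l,k-1})=\sigma_0^2U_{l,k}.$$
The increment $W_{l,k}-W_{l,k-1}=V_{l,k-1}-V_{l,k}$ is therefore centered, has covariance $\sigma_0^2(U_{l,k-1}-U_{l,k})$, and is independent of $V_{l,k}$. Different values of $l$ and the vectors $\eta_{i,k}$ are conditionally independent as well. This proves the claim for $k$.

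It follows that each $(W_{l,k})_k$ is a martingale. Lemma 1 gives $\operatorname{tr}Q_K\le1$, and $I-U_{l,K}\preceq2^lQ_K$. Hence
$$\mathbb E\|W_{l,K}\|^2=\sigma_0^2\,\mathbb E\operatorname{tr}(I-U_{l,K})\le2^l\sigma_0^2 .\tag{8}$$

**Step 2: the coarse error.** The matrices $U_{l,k}$ are functions of $Q_k$ and satisfy $U_{l,k}(I-U_{l-1,k})=U_{l-1,k}-U_{l,k}$. Substituting (7) into (4) gives
$$\theta_k-\theta=W_{0,k}+\sum_{l=1}^PU_{l,k}W_{l-1,k}-U_{P,k}\theta .\tag{9}$$
By Lemma A.2,
$$U_{l,k}A_k^\top A_kU_{l,k}\preceq2^{-l}(U_{l,k-1}-U_{l,k}).\tag{10}$$
Apply Lemma A.1 first with $\Theta_k=I-Q_k$ and then with $\Theta_k=U_{l,k}$. Using (8) and (10), we obtain
$$\mathbb E\sum_k\|A_kW_{0,k}\|^2\le\sigma_0^2,\qquad\mathbb E\sum_k\|A_kU_{l,k}W_{l-1,k}\|^2\le\sigma_0^2/2 .$$
Summing (10) also gives $\sum_k\|A_kU_{P,k}\theta\|^2\le2^{-P}nJ$. By (9) and Minkowski's inequality,
$$\Big(\mathbb E\sum_k\pi_k\|A(x_k)(\theta_k-\theta)\|^2\Big)^{1/2}\le S\big((P+1)\sigma_0+2^{-J}\sqrt{nJ}\big)\le CJ^{5/2}\kappa R.\tag{11}$$

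**Step 3: the fine error.** We have $z_k=H_kp^*+\sigma_1\eta_k$, where $\eta_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. The minimizer in (6) has positive entries, so $H_k^\top(H_kq_k-z_k)+\gamma\ln(q_k/q_{k-1})$ has equal coordinates. Its inner product with $q_k-p^*$ is therefore zero, which gives
$$\begin{aligned}\|H_k(q_k-p^*)\|^2={}&\gamma\big[\mathrm{KL}(p^*\|q_{k-1})-\mathrm{KL}(p^*\|q_k)\big]-\sigma_1\langle\eta_k,H_kp^*\rangle\\&+\big[\sigma_1\langle\eta_k,H_kq_k\rangle-\gamma\,\mathrm{KL}(q_k\|q_{k-1})\big].\end{aligned}$$
The middle term has mean zero. By the Gibbs variational principle, the last bracket is at most
$$\gamma\ln\sum_jq_{k-1}(j)\exp\!\big(\sigma_1(H_k^\top\eta_k)_j/\gamma\big).$$
The columns of $H_k$ have norm at most $a\sqrt{\pi_k}$. By Jensen's inequality, this expression has conditional mean at most $\pi_ka^2\sigma_1^2/(2\gamma)$. Summing over $k$ and using $\mathrm{KL}(p^*\|q_0)\le\ln(n_1m)$, we get
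$$\mathbb E\sum_k\|H_k(q_k-p^*)\|^2\le a\sigma_1\sqrt{2\ln(n_1m)}\le C\kappa\sqrt{\ln(nm)}\,\frac{\psi(N)^2}{N^2}.\tag{12}$$

**Step 4: conclusion.** Since $\|\nabla F(x)-\bar g(x)\|\le G$, the projection does not increase the error. Also, $J\le C(1+\ln N)$, $\kappa^2\le C\ln(nmN)$ and $m\le M(G/(4N))$. Lemma 1, (11) and (12) thus give the bound $C\Lambda R^2$ conditionally on all $v_i$ vanishing.

The complementary event has probability at most $nm\beta=N^{-2}$. The projection ensures $\|y_k-\nabla F(x_k)\|\le2G$ in every case. This event therefore contributes at most $4G^2/N^2\le4R^2$. ∎

## Appendix D. Proofs of Theorems 1 and 2

**Theorem 1.** Smoothness and $x_{k+1}=x_k-y_k/L$ give
$$F(x_{k+1})\le F(x_k)-\frac{\|\nabla F(x_k)\|^2}{2L}+\frac{\|y_k-\nabla F(x_k)\|^2}{2L}.$$
For Scheme (S1), sum over $k$ and apply Lemma 2. For Scheme (S2), insert Assumption 3(ii) and iterate to obtain
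$$F(x_{K+1})-F^*\le\Big(1-\frac\mu L\Big)^K\Delta+\frac1{2\mu}\sum_k\pi_k\|y_k-\nabla F(x_k)\|^2 .$$
Lemma 2 bounds the expectation of the sum. ∎

**Theorem 2.** Put $p=(p_1,\dots,p_n)$, $s_k=y_k-\Phi(x_k,w^k)$ and $e_k=\Phi(x_k,p)-\Phi(x_k,w^k)$. As $c$ varies, the exponent in Scheme (S3) ranges over an interval of length at most $\|s_k\|/G$. Hoeffding's lemma gives
$$\frac1n\sum_i\big[\mathrm{KL}(p_i\|w_i^k)-\mathrm{KL}(p_i\|w_i^{k+1})\big]\ge\frac{\langle s_k,e_k\rangle-\frac12\|s_k\|^2}{G^2}=\frac{\|e_k\|^2-\|s_k-e_k\|^2}{2G^2}.$$
Summing over $k$ yields
$$\sum_k\|e_k\|^2\le2G^2\ln m+\sum_k\|y_k-\Phi(x_k,p)\|^2 .$$
We have $\|\Phi(x,p)-\nabla F(x)\|\le G/N$, and hence $\|\nabla F(x_k)\|\le\|e_k\|+2G/N$. Lemma 2 now gives
$$\mathbb E\|\nabla F(\hat x)\|^2\le C\big(G^2\ln m/K+\Lambda R^2\big).$$
For $K\ge N^2$, the first term is at most $\Lambda R^2$. ∎

## Appendix E. Proof of Lemma 3

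By rescaling, take $\sigma=1$. Put $h(t)=\frac12\int e^{-|u-t|}f(u)\,du$. Then $|h'|\le h$ and $\mathbb Ef(t+v)=(1-\beta)f(t)+\beta h(t)$. We must show that
$$|(1-\beta)f'+\beta h'|\le\kappa\big((1-\beta)f+\beta h\big).$$
Fix $t$ and let $w=|f'(t)|/f(t)$. The inequality is immediate if $w\le\kappa$.

Suppose that $w>\kappa$. For one choice of sign, $f(t\pm u)\ge f(t)e^{wu-u^2/2}$ for all $u\ge0$. Thus
$$h(t)\ge\frac{f(t)}2\int_0^\infty e^{(w-1)u-u^2/2}\,du\ge\frac{f(t)}2e^{(w-1)^2/2}.$$
The function $we^{-(w-1)^2/2}$ decreases for $w\ge2$, and $\kappa\ge2$. Hence
$$|f'(t)|\le2\kappa e^{-(\kappa-1)^2/2}h(t)=\tfrac12\kappa\beta h(t).$$
The left side of the required inequality is therefore at most $(\kappa/2+1)\beta h(t)\le\kappa\beta h(t)$. ∎

## Appendix F. Proof of Theorem 4

The bound on $F(\hat x)-F^*$ follows from the gradient bound, because $\|\nabla F\|^2\le6\mu(F-F^*)$. It suffices to treat the two terms of $R$ separately, for each fixed $t\in(0,G]$.

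For $1\le h\le M(t)-1$, choose $t$-separated points $c_0,\dots,c_h$. Define
$$\phi_j(\xi)=\max\{0,\ t/2-\rho(\xi,c_j)\},\qquad j=1,\dots,h.$$
At most one $\phi_j$ is nonzero at any point, and all vanish at $c_0$. The triangle inequality gives
$$\sum_j|\phi_j(\xi)-\phi_j(\xi')|\le\rho(\xi,\xi').\tag{13}$$

Fix a set $\mathcal U$ of agents that excludes the root, a number $\nu\le1/(2h)$, and signs $b\in\{\pm1\}^h$. Each record of an agent in $\mathcal U$ independently receives a label. The label is $j$ with probability $\nu$ for each $j=1,\dots,h$, and is $0$ otherwise. The record equals $c_j$ if its label is $j\ge1$ and $b_j=1$, and equals $c_0$ otherwise. All records outside $\mathcal U$ equal $c_0$. We bound the error averaged over these datasets and over uniform $b$.

**Step 1: one sign is hard to detect.** Fix the losses and all signs except $b_j$. Let $\mathbb P_\pm$ be the law of the transcript and $\hat x$ when $b_j=\pm1$. We claim that
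$$\mathbb E_-\Big[\Big(\frac{d\mathbb P_+}{d\mathbb P_-}\Big)^2\Big]\le\exp\big(16|\mathcal U|D^2\varepsilon^2\nu^2\big).\tag{14}$$

Only finitely many datasets occur. Dominate each message kernel by its average over them. Every finite initial part of the transcript then has a density that is a product over agents, where factor $i$ involves no dataset other than $\mathcal D_i$. By privacy, these laws have bounded likelihood ratios. The ratio for changing several datasets is therefore the product of the ratios for changing each one alone. Martingale convergence extends this to infinite transcripts. Appending $\hat x$ leaves the ratios unchanged, because the root's inputs are fixed.

Condition on the positions and values of all labels other than $0$ and $j$. The left side of (14) is jointly convex in the two laws, so a conditional bound suffices. Under $\mathbb P_-$, the datasets are now fixed. Under $\mathbb P_+$, each remaining record of $\mathcal U$ is changed independently with probability $\nu/(1-(h-1)\nu)\le2\nu$.

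By independence, $d\mathbb P_+/d\mathbb P_-=\prod_{i\in\mathcal U}r_i$, where $r_i$ is the ratio when only Agent $i$'s records are subject to change. Every subproduct of the $r_i$ is a likelihood ratio and has $\mathbb P_-$-mean one.

Let $Z_i$ count Agent $i$'s changed records, and put $\lambda=4D\varepsilon\nu$. Privacy and $e^\varepsilon-1\le2\varepsilon$ give
$$e^{-\lambda}\le\mathbb Ee^{-\varepsilon Z_i}\le r_i\le\mathbb Ee^{\varepsilon Z_i}\le e^\lambda .$$
Hence $r_i^2\le2r_i\cosh\lambda-1$. Multiplying these inequalities and expanding the product, we obtain
$$\mathbb E_-\prod_ir_i^2\le(2\cosh\lambda-1)^{|\mathcal U|}\le e^{|\mathcal U|\lambda^2},$$
which is (14).

**Step 2: the first term.** Take $\mathcal U=\mathcal V\setminus\{1\}$, $h=\min\{M(t)-1,\lceil N\rceil\}$ and $\nu=1/(4N)$. Writing $x^{(j)}$ for coordinates, give every agent the loss
$$\ell(x,\xi)=\frac\mu2\|x\|^2-\sum_{j=1}^hx^{(j)}\phi_j(\xi).$$
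Assumption 2 holds by (13). If $B_j$ records equal $c_j$, then $\partial_jF(x)=\mu x^{(j)}-tB_j/(2nD)$.

When $b_j=-1$, we have $B_j=0$. When $b_j=1$, the count $B_j$ is binomial with mean at least $nD\nu/2\ge1/6$. By the Paley–Zygmund inequality, $tB_j/(2nD)\ge t\nu/8$ with probability at least $1/28$.

Let $E=\{\mu\hat x^{(j)}\ge t\nu/16\}$. There are two cases.

- If $\mathbb P_+(E)\le1/56$, then for $b_j=1$ we have $|\partial_jF(\hat x)|\ge t\nu/16$ with probability at least $1/56$.
- Otherwise, (14) and the Cauchy–Schwarz inequality give $\mathbb P_-(E)\ge1/(56^2e)$. For $b_j=-1$, we have $|\partial_jF(\hat x)|\ge t\nu/16$ on $E$.

Average over $b$ and sum over $j$. Since $h\ge\frac12\min\{M(t),N\}$,
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{t^2\min\{M(t),N\}}{CN^2}.$$
Choosing $t$ to nearly attain the supremum in (1) gives the lower bound $\psi(N)^2/(CN^2)$.

**Step 3: the second term.** Let $n_0\ge1$. Take $\mathcal U=\mathcal V_0$, $h=\min\{M(t)-1,\lceil N_0^2\rceil\}$ and $\nu=1/(16N_0\sqrt h)$. Since $h\ge\frac12\min\{M(t),N_0^2\}$, we need a root mean square error of order $\frac{n_0}{n}t\sqrt h/N_0$. If $h<2^{24}$, this quantity is at most $2^{12}G/N$, and Step 2 suffices. Assume that $h\ge2^{24}$.

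Draw an independent uniform sign $s$, and put $b'=sb$ and $\alpha=t/(2\mu)$. Number the coordinates from $0$. Let $\bar x$ have coordinates $\bar x^{(j)}=\pi\alpha b'_j/2$ for $1\le j\le h$, and zero elsewhere. Define
$$\ell_1(x,\xi)=n\mu\|x-\bar x\|^2,\qquad \ell_i(x,\xi)=\alpha\sum_{j=1}^h\phi_j(\xi)\sin\frac{x^{(0)}}\alpha\,\sin\frac{x^{(j)}}\alpha\quad(i\in\mathcal V_0).$$
All other losses are zero. The function $(u,w)\mapsto\sin u\sin w$ has gradient norm and Hessian operator norm at most one. Hence Assumption 2 holds by (13). Moreover, $F=\mu\|x-\bar x\|^2+F_0$, where $\nabla F_0$ is $\mu$-Lipschitz. So $F$ is $\mu$-strongly convex and $\nabla F$ is $3\mu$-Lipschitz.

Let $Z$ be the number of records different from $c_0$, and put $\Gamma=tZ/(2nD)$. A point $c_j$ with $j\ge1$ can occur only if $b'_j=s$. Therefore $\nabla F_0(\bar x)=s\Gamma e_0$, where $e_0$ is the unit vector of coordinate $0$. Put $z=\hat x-\bar x$. On the event $s\hat x^{(0)}\ge0$,
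$$\|\nabla F(\hat x)\|\ge\|2\mu z+s\Gamma e_0\|-\mu\|z\|\ge\sqrt{4\mu^2\|z\|^2+\Gamma^2}-\mu\|z\|\ge\Gamma/2.\tag{15}$$

We next show that this event is likely. Let $\Pi_0$ consist of all messages sent by $\mathcal V_0$. These agents receive nothing from $\mathcal V_1$, so the law of $\Pi_0$ given $b$ does not depend on the root's loss. We may thus apply (14) with that loss fixed arbitrarily. Since the coordinates of $b$ are independent, the mutual information satisfies
$$I(b;\Pi_0)\le\sum_jI(b_j;\Pi_0\mid b_{-j})\le\frac h2\cdot16N_0^2\nu^2=\frac1{32}.$$
Here each summand is bounded using $\frac12\mathrm{KL}(\mathbb P_+\|\mathbb P_-)$, and this divergence is at most the logarithm of the left side of (14).

By Pinsker's inequality, the law of $(s,b,\Pi_0)$ is within total variation $1/8$ of the product of its marginals. Under that product law, $s$ is independent of $(b',\Pi_0)$. The output is a randomized function of $(b',\Pi_0)$, because the datasets in $\mathcal V_1$ are fixed. Hence
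$$\mathbb P\big(s\hat x^{(0)}\ge0\big)\ge\tfrac12-\tfrac18=\tfrac38 .$$

Finally, Chebyshev's inequality shows that at least $h/4$ of the $b_j$ equal $1$, except with probability $4/h$. Given such $b$, the count $Z$ is binomial with mean at least $n_0Dh\nu/4\ge\sqrt h/64$. A second application of Chebyshev's inequality gives
$$\mathbb P\big(Z<n_0Dh\nu/8\big)\le\frac4h+\frac{256}{\sqrt h}\le\frac18 .$$
With probability at least $1/4$, (15) therefore yields
$$\|\nabla F(\hat x)\|\ge\frac{n_0\,th\nu}{32n}=\frac{n_0}{n}\cdot\frac{t\sqrt h}{512N_0}.$$
This proves the bound for the second term of $R$ and completes the proof. ∎
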